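# Optimal Independence Testing with Predictions of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted prediction of the data distribution can lower the number of samples needed to test independence. Known testers receive the prediction as a complete table of probabilities. We determine how much a prediction has to say. Suppose the tester sees only a $b$-bit summary of the prediction, computed in any way whatsoever, and $M$ synthetic samples drawn from it. Let the domain have $N$ cells, let its largest coordinate take $n$ values, and let the prediction have error $\alpha$ in total variation. We prove that the optimal number of real samples for testing at distance $\epsilon$ is
$$
\Theta\left(\frac{\sqrt N}{\epsilon^2}+\frac{(\alpha nN)^{1/3}}{\epsilon^{4/3}}+\min\left\{\frac{(nN)^{1/3}}{\epsilon^{4/3}},\ \frac{\sqrt{nN}}{\epsilon^2\sqrt{b+M}}\right\}\right),
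$$
with absolute constants, for any number of variables. Thus: (i) a bit of arbitrary advice is worth one synthetic sample, up to a constant factor; (ii) no summary helps until it has about as many bits as the prediction-free test has samples; and (iii) a coarse histogram of one marginal is an optimal summary. We also determine the trade-off between proof length and samples for non-interactive proofs of independence and of dependence, and show that the two are polynomially different.

## 1 Introduction

Testing whether discrete random variables are independent is costly when their alphabets are large. For two variables with $n\ge m$ values, it takes $\Theta(\sqrt{nm}/\epsilon^2+n^{2/3}m^{1/3}/\epsilon^{4/3})$ samples [DK16]. Aliakbarpour, Azizi and Stevens [AAS26] showed that a predicted distribution with error $\alpha$ multiplies the second term by $\alpha^{1/3}$. Their test stays valid however wrong the prediction is.

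The predictions that motivate this work come from public datasets, trained models and expert heuristics. Each of these has limited size: a dataset has finitely many records, and a model has finitely many bits. The theory, in contrast, gives the tester every entry of the predicted table. It also measures a prediction only by its total variation error, so its lower bounds leave open that some other kind of hint is far more efficient. A short digest designed for the test might do as well as the full table.

The known limits on such digests are weak. Take a table with $n$ rows and two columns, and constant $\epsilon$. A perfect prediction lowers the cost from $n^{2/3}$ samples to $\sqrt n$. The general bound of Chiesa and Gur [CG18] shows only that a digest with the same effect needs $\Omega(n^{1/6})$ bits.

We show that it needs $\Theta(n)$ bits, and we determine the whole trade-off among the size of a prediction, its error and the number of samples. Our contributions are the following.

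- *i)* We give a tester that uses only a coarse histogram of one predicted marginal, at two bits per bin, or synthetic samples in its place.
- *ii)* We prove that no summary of the same length does better by more than a constant factor. This is our main technical result.
- *iii)* We show that short summaries are much more useful for establishing dependence than for establishing independence.

### 1.1 Problem Statement

The domain is $[n_1]\times\dots\times[n_d]$, with $d\ge2$ and $n_1\ge\dots\ge n_d\ge2$. We write $n=n_1$, $N=\prod_i n_i$ and $m=N/n$. A value of the first coordinate is a *row*, and a joint value of the others is a *column*. A distribution is *$\epsilon$-far* if its total variation distance $d_{\rm TV}$ from every product distribution exceeds $\epsilon$.

We keep the three guarantees of [AIRS24, AAS26] and change only how the tester sees the prediction.

**Definition 1.** An *$(\alpha,\epsilon)$-augmented independence tester with $b$ bits and $M$ synthetic samples* consists of a map $\sigma$ from distributions to $\{0,1\}^b$, called the summary, and an algorithm. The algorithm receives a string $a\in\{0,1\}^b$, $M$ samples from a prediction $\hat p$, and $s$ samples from $p$. For all $p$, $\hat p$ and $a$:

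1. If $p$ is a product distribution, it outputs REJECT with probability at most $0.05$.
2. If $p$ is $\epsilon$-far, it outputs ACCEPT with probability at most $0.05$.
3. If $d_{\rm TV}(p,\hat p)\le\alpha$ and $a=\sigma(\hat p)$, it outputs INACCURATE INFORMATION with probability at most $0.05$.

Its sample complexity is $s$.

There is no restriction on $\sigma$ or on running time. When $\alpha=0$, the summary is computed with exact knowledge of $p$. Any random seed shared by the summary and the algorithm counts as part of $a$, and is equally untrusted.

### 1.2 Our Main Result

Put
$$
\Lambda=\frac{nN}{\epsilon^4},\qquad s_0=\sqrt{\Lambda/n}=\frac{\sqrt N}{\epsilon^2},\qquad s^*=s_0+\Lambda^{1/3}.
$$
Testing without a prediction takes $\Theta(s^*)$ samples. Below, division by zero gives $+\infty$.

**Theorem 2.** *Let $0<\epsilon\le1/300$ and $\alpha\in[0,1]$, and let $b,M\ge0$ be integers. The optimal sample complexity in Definition 1 is $\Theta(\mathsf S)$, where*
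$$
\mathsf S=s_0+(\alpha\Lambda)^{1/3}+\min\left\{\Lambda^{1/3},\ \sqrt{\frac{\Lambda}{b+M}}\right\}.
$$
*The implied constants are absolute. In particular, they do not depend on $d$.*

If $b+M\le s^*$, then $\mathsf S=\Theta(s^*)$, so even a perfect prediction saves at most a constant factor. If $b+M\ge n$, we recover the rate of [AAS26] for a fully known prediction. Our lower bound for that rate does not need their assumption $m\ge\log n$.

A user may want help with only one of the two verdicts. Take $\alpha=0$ and $M=0$. We say that a tester *certifies independence* if condition 3 is imposed only for product distributions $p$. It *certifies dependence* if condition 3 is imposed only for $\epsilon$-far $p$. These are non-interactive (Merlin–Arthur) proofs of length $b$ in the sense of [CG18].

**Theorem 3.** *Let $d=2$ and $0<\epsilon\le1/300$. With $b$ bits, the optimal sample complexity is*
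$$
\Theta\left(\min\left\{s^*,\ s_0+\frac{\sqrt{nN}}{\epsilon^2\sqrt b}\right\}\right)\ \text{ for certifying independence,}
$$
$$
\Theta\left(\min\left\{s^*,\ \frac1{\epsilon^2}+\frac{N}{\epsilon^2b}\right\}\right)\ \text{ for certifying dependence.}
$$

For an $n\times2$ table and constant $\epsilon$, the sample complexities are as follows.

| Length of summary | Independence | Dependence |
|---|---|---|
| $b\le n^{1/3}$ | $n^{2/3}$ | $n^{2/3}$ |
| $n^{1/3}\le b\le n^{2/3}$ | $n^{2/3}$ | $n/b$ |
| $n^{2/3}\le b\le n$ | $n/\sqrt b$ | $n/b$ |

The analogue of Theorem 2 for closeness testing is Corollary 11.

### 1.3 Technical Overview

#### 1.3.1 Background: Flattening

Flattening [DK16] splits each element $i$ into $\beta_i$ equally likely buckets. It preserves total variation distances, and it turns the squared norm of a distribution $q$ into $\sum_iq(i)^2/\beta_i$. Closeness testing is cheap when this quantity is small [CDVV14]. To test independence, one flattens the rows and the columns separately, and then compares $p$ with the product of its marginals. If there are $O(n)$ row buckets and the flattened row marginal has squared norm $\tau$, the comparison takes $O(\sqrt{\Lambda\tau})$ samples.

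#### 1.3.2 Overview of our Results

**Upper bound.** Earlier augmented testers read off which rows are predicted to be heavy. This is unnecessary. Cut the rows into $k$ equal blocks, and split *every* row of a block into about $k$ times the block's predicted mass many buckets. There are only $O(n)$ buckets, and each has predicted mass at most $1/k$. The block counts fit in $2k$ bits.

**Lower bound.** The classical construction perturbs the light rows of a product distribution, and adds heavy rows at random places [BFR+13, Val11, DK16]. The perturbation can be seen only in rows that are sampled at least twice. These collisions are masked by the far more numerous collisions in heavy rows.

A summary can defeat this masking without naming any heavy row. It can declare a set of rows free of heavy rows. It can also state how many heavy rows each small group contains. Once the tester has seen that many, any further collision in the group is known to be light. Even a small fraction of such identified collisions is enough to break the construction. We handle all summaries at once, using three ideas.

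First, we choose the perturbed rows *in response to the summary*. Imagine an observer who knows the summary and the positions of all but a small random fraction of the heavy rows. We perturb only rows that this observer usually still regards as plausibly heavy. An entropy bound shows that most rows qualify.

Second, we must rule out rare samples that identify a perturbed row. If the observer misses a $2^{-j}$ fraction of the heavy rows, then Shearer's inequality shows that such samples have probability $\exp(-\Omega(2^j))$. A better informed observer requires more heavy rows to hide from. We therefore superimpose many scales. Scale $j$ masks $16^j$ times less strongly, but it fails with doubly exponentially small probability. The resulting series converges, and so we lose no logarithmic factor.

Third, the perturbed set now depends on the heavy rows, so the perturbation itself leaks information about them. We bound this leak by the number of light collisions, and show that it exposes few enough rows.

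### 1.4 Related Works

**Independence testing.** Sublinear testers were given in [BFF+01, LRR13, ADK15], and the optimal rate in [DK16]. The trade-off $n/(\epsilon^2\sqrt M)$ is known for closeness testing with $M$ trusted samples from one of the two distributions [AJOS14, BV15]. Theorem 2 shows that the same trade-off governs arbitrary bits.

**Augmented testing.** The model is due to [AIRS24], and [AAS26] developed it for independence. Our tester follows their outline: flatten, check the norm, and test closeness. For more than two variables we use the reductions of [AAS26]. In the hard instances of both papers the prediction is one fixed distribution, which reveals nothing about the heavy rows. Our difficulty is that the summary does depend on them.

**Proofs for distribution properties.** Chiesa and Gur [CG18] showed that a proof of nearly linear length reduces any property to $O(\sqrt N/\epsilon^2)$ samples. They also showed that proof length times sample complexity is at least of the order of the cost of testing without a proof. We know of no stronger published bound for independence or closeness. The closest result in spirit is due to Jeronimo, Magrafta, Slote and Wu [JMSW24]. They bound the *sum* of communication and samples for distinguishing flat distributions of different support sizes. Interactive protocols, which our model excludes, are studied for label-invariant properties in [HR22, Her24] and for farness of two distributions in [CPS+25, GHR25].

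## 2 Upper Bounds for Bivariate Testing with Bounded Predictions

In this section $d=2$, so $n\ge m$. The facts we cite are stated in Appendix A.

### 2.1 Flattening from a Coarse Histogram

Let $k=\min\{n,\lfloor b/2\rfloor\}$. If $k\ge1$, fix a partition of the rows into blocks $B_1,\dots,B_k$ of size at most $2n/k$. The summary lists the integers $c_l=\lfloor k\,\hat p_1(B_l)\rfloor$ in unary, each followed by a zero. Since $\sum_lc_l\le k$, it takes at most $2k\le b$ bits. Write $c(i)=c_l$ for $i\in B_l$. If $k=0$, or if $a$ does not encode $k$ integers with sum at most $k$, the tester sets every $c(i)=0$.

Let $s_1=\min\{n,\lceil\mathsf S\rceil\}$ and $M_1=\min\{n,M\}$. Let $X_i$ count row $i$ among $s_1$ real samples, and let $\hat X_i$ count it among $M_1$ synthetic samples. Row $i$ receives
$$
\beta_i=1+c(i)+X_i+\hat X_i \tag{1}
$$
buckets. Define
$$
t=\max\{1,k,M_1\},\qquad \tau=\min\left\{\frac1{s_1},\ \frac2t+\frac{2\alpha}{s_1}\right\}.
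$$
A superscript $F$ denotes a flattened distribution.

**Lemma 4.** *We always have $\sum_i\beta_i\le5n$. If $a=\sigma(\hat p)$ and $d_{\rm TV}(p,\hat p)\le\alpha$, then $\mathbb E\|p_1^F\|_2^2\le\tau$.*

*Proof.* The four terms of (1) sum over $i$ to at most $n$, $2n$, $n$ and $n$.

For $X\sim{\rm Bin}(r,x)$ we have $\mathbb E[1/(1+X)]\le1/((r+1)x)$. Hence $\mathbb E[p_1(i)^2/\beta_i]\le p_1(i)/s_1$, which gives the bound $1/s_1$.

The same inequality, together with $1+c(i)\ge k\hat p_1(i)$, gives $\mathbb E[1/\beta_i]\le1/(t\hat p_1(i))$. So the rows with $p_1(i)\le2\hat p_1(i)$ contribute at most $2/t$. Every other row has $p_1(i)\le2(p_1(i)-\hat p_1(i))$. These rows have total mass at most $2\alpha$, and they contribute at most $2\alpha/s_1$. ∎

### 2.2 The Bivariate Tester

> **Algorithm 1.** Each step uses fresh samples.
>
> 1. Flatten the rows according to (1).
> 2. Draw $m$ samples. Give each column one bucket, plus one for each time it appears.
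> 3. Estimate $\|p_1^F\|_2^2$ by Fact A.1. If the estimate exceeds $150\tau$, return INACCURATE INFORMATION.
> 4. Run the tester of Fact A.2 on $p^F$ and $p_1^F\times p_2^F$, with distance $\epsilon$ and squared-norm bound $30000\,\tau/m$. Return its answer.

**Theorem 5.** *Algorithm 1 satisfies Definition 1 with $O(\mathsf S)$ samples, and with $0.03$ in place of $0.05$. Condition 2 holds whenever $d_{\rm TV}(p,p_1\times p_2)>\epsilon$.*

*Proof.* **Correctness.** Suppose the hypothesis of condition 3 holds. By Lemma 4 and Markov's inequality, $\|p_1^F\|_2^2\le100\tau$ with probability $0.99$. Hence step 3 stops with probability at most $0.02$.

Now let $a$ and $\hat p$ be arbitrary. As in Lemma 4, $\mathbb E\|p_2^F\|_2^2\le1/m$. So with probability $0.98$, we have $\|p_2^F\|_2^2\le100/m$ and the estimate in step 3 is accurate. On this event, step 4 is reached only if $\|p_1^F\|_2^2\le300\tau$. The norm bound is then valid for $p_1^F\times p_2^F$. Flattening preserves $d_{\rm TV}(p,p_1\times p_2)$, so step 4 errs with probability at most $0.01$.

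**Sample complexity.** Steps 1–3 use $s_1+m+O(\sqrt n)=O(\mathsf S)$ samples. The flattened domain has at most $10N$ cells, and two samples of $p^F$ give one sample of $p_1^F\times p_2^F$. So step 4 uses $O(N\sqrt{\tau/m}/\epsilon^2)=O(\sqrt{\Lambda\tau})$ samples.

We have $1/s_1\le1/n+1/\mathsf S$ and $\Lambda/n\le\mathsf S^2$. If $\mathsf S\ge\Lambda^{1/3}$, then $\Lambda\tau\le\Lambda/s_1\le2\mathsf S^2$. Otherwise $\mathsf S^2\ge\Lambda/(b+M)$. Since $t\ge\min\{n,b+M\}/4$ and $\alpha\Lambda\le\mathsf S^3$, we again get $\Lambda\tau=O(\mathsf S^2)$. ∎

## 3 Upper Bounds for Multivariate Testing with Bounded Predictions

**Theorem 6.** *For every $d\ge2$, $O(\mathsf S)$ samples suffice in Definition 1.*

*Proof.* If $n<m$, then $n<\sqrt N$ and $\Lambda^{1/3}\le s_0$. The prediction-free tester of Fact A.3(a) then uses $O(s_0)$ samples.

If $n\ge m$, run Algorithm 1 on rows and columns with distance $\epsilon/2$. Return its answer unless it accepts. If it accepts, use Fact A.3(b) with distance $\epsilon/2$ to test whether the column marginal is a product over coordinates $2,\dots,d$. This takes $O(m/\epsilon^2)=O(s_0)$ further samples.

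Suppose $p$ is $\epsilon$-far. By the triangle inequality, either $p$ is more than $\epsilon/2$ from the product of its row and column marginals, or the column marginal is $\epsilon/2$-far. All three conditions now follow by a union bound. ∎

## 4 Lower Bounds for Bivariate Testing with Bounded Predictions

In this section $n,m\ge2$ are arbitrary, and $N=nm$. We define $\Lambda$, $s_0$ and $\mathsf S$ by the same formulas as before.

**Theorem 7.** *Let $\epsilon\le1/300$. Every tester on $[n]\times[m]$ satisfying Definition 1 uses $\Omega(\mathsf S)$ samples. This holds even if conditions 1 and 3 are imposed only for product distributions with uniform column marginal.*

### 4.1 The Hard Instances

Set $\eta=150\epsilon\le1/2$. Group the columns into $\lfloor m/2\rfloor$ pairs. A *random sign pattern* $z$ assigns $(+1,-1)$ or $(-1,+1)$ to each pair in each row, by independent fair coins. It assigns $0$ to a leftover column.

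Let $\gamma\in[1/2,1]$, let $q$ be a distribution on $[n]$ with $q(i)\ge\gamma/n$ for all $i$, and let $R\subseteq[n]$. Define
$$
p^{q}(i,y)=\frac{q(i)}m,\qquad p^{q,R,z}(i,y)=\frac{q(i)}m+\mathbf 1[i\in R]\,\frac{\gamma\eta z_{iy}}N .
$$
Both are distributions with row marginal $q$. The first is a product distribution.

**Lemma 8.** *If $|R|>n/2$, then $p^{q,R,z}$ is $\epsilon$-far with positive probability, and with probability $1-O(1/N)$.*

*Proof.* Write $p=p^{q,R,z}$ and $Z_y=\sum_{i\in R}z_{iy}$. Then
$$
(p-p_1\times p_2)(i,y)=\frac{\gamma\eta}N\big(\mathbf 1[i\in R]z_{iy}-q(i)Z_y\big).
$$
So $d_{\rm TV}(p,p_1\times p_2)\ge\gamma\eta V/N$, where $V$ is the sum of $|R|-|Z_y|$ over one column from each pair.

Let $v=\lfloor m/2\rfloor|R|\ge N/6$. Since $|R|\ge2$ and $\mathbb EZ_y^2=|R|$, we have $\mathbb EV\ge0.29v$ and ${\rm Var}\,V\le v$. Thus $V\ge v/4$ with both stated probabilities. In that case $d_{\rm TV}(p,p_1\times p_2)\ge\eta/48>3\epsilon$, and Fact A.4 applies. ∎

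**The flat instance.** Take $q$ uniform, $\gamma=1$ and $R=[n]$, as in [Pan08]. Let $P_0$ be the law of ${\rm Poi}(s)$ samples from $p^q$. Let $P_1$ be the law of ${\rm Poi}(s)$ samples from $p^{q,R,z}$, with $z$ random. For an independent copy $z'$ of $z$,
$$
{\rm KL}(P_1\|P_0)\le\ln\big(1+\chi^2(P_1\|P_0)\big)=\ln\mathbb E\,e^{s\eta^2\langle z,z'\rangle/N}\le\frac N2\ln\cosh\frac{2s\eta^2}N\le\frac{\eta^4s^2}N. \tag{2}
$$

**The multiscale instance.** Fix $w\in(0,1/2]$ and a positive integer $h\le nw/2$. Put
$$
\ell=\frac{nw}{2h},\qquad J=\lfloor\log_8\ell\rfloor,\qquad h_j=4^jh,\qquad \ell_j=8^{-j}\ell\qquad(0\le j\le J).
$$
Level $j$ consists of $h_j$ *tokens*, each of mass $\ell_j/n$. Its total mass is $2^{-j-1}w$. Each token $g$ is placed in an independent uniform row $H_g$, and $H$ denotes the list of all placements.

The remaining mass $\gamma\ge1-w$ is spread uniformly over the rows, and we call it the *background*. Let $q_H$ be the resulting distribution on $[n]$. It is within $w$ of uniform.

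**Lemma 9 (Masking).** *Let $C_0=6000$, and suppose*
$$
C_0\big(1+b+w(s+M)\big)\le h\le nw/2 .
$$
*Let $a\in\{0,1\}^b$ be any function of $H$, and let $a'\in\{0,1\}^{b'}$ be any randomized function of $H$. There is a map $H\mapsto R(H)\subseteq[n]$ with the following properties.*

*(i) $\Pr[|R(H)|>n/2]\ge0.95$. If $b=0$, then $R(H)=[n]$.*

*(ii) Given $H$, independently draw $a'$, a sign pattern $z$, and a list $\hat{\mathcal S}$ of ${\rm Poi}(M)$ samples from $p^{q_H}$. Then draw a list $\mathcal S$ of ${\rm Poi}(s)$ samples, either from $p^{q_H}$ or from $p^{q_H,R(H),z}$. Let $P_0$ and $P_1$ be the respective laws of $(a,a',\hat{\mathcal S},\mathcal S)$. Then*
$$
{\rm KL}(P_1\|P_0)=O\left(\frac{\eta^4s^2}N\Big(\frac h{nw^2}+\frac{b'}h\Big)\right).
$$

The proof is in Appendix B. The string $a'$ is used only in Section 6. When $b'=0$, the bound reads $O(s^2h/(w^2\Lambda))$.

We now prove Theorem 7. If $N$ is below a large absolute constant, then $\mathsf S=O(1/\epsilon^2)$. Lemma 8 gives an $\epsilon$-far distribution whose divergence from uniform is at most $\eta^2$. Given the uniform prediction, the tester must distinguish the two, so $s=\Omega(1/\epsilon^2)$. From now on $N$ is large.

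Given a tester, we supply it with ${\rm Poi}(100s)$ real samples and ${\rm Poi}(100M)$ synthetic samples. If either list is too short, we output INACCURATE INFORMATION. By Chebyshev's inequality this has probability below $0.03$.

In each case below, $P_0$ pairs a product distribution with an accurate prediction and its correct summary. The tester accepts it with probability at least $0.87$. Under $P_1$, the distribution is $\epsilon$-far with probability at least $0.9$, so the tester accepts with probability at most $0.15$. By Pinsker's inequality,
$$
{\rm KL}(P_1\|P_0)=\Omega(1). \tag{3}
$$

### 4.2 Case 1: The Term $s_0$

Use the flat instance, with $\hat p$ uniform. The summary and the synthetic samples are independent of the instance. By (2) and (3), $s=\Omega(s_0)$. Equivalently,
$$
s^2n=\Omega(\Lambda). \tag{4}
$$

### 4.3 Case 2: The Error of the Prediction

We may assume $(\alpha\Lambda)^{1/3}\ge s_0$. Then $\alpha\ge s_0/n$, so $\alpha s=\Omega(s_0^2/n)=\Omega(1)$. Take $w=\alpha/2$ and $h=\lceil C_0(1+100ws)\rceil=O(ws)$.

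If $h>nw/2$, then $s=\Omega(n)$, and (4) gives $s^3=\Omega(\Lambda)$.

Otherwise use the multiscale instance, with $\hat p$ uniform. This prediction is within $\alpha$ of $p^{q_H}$. Its summary and its samples are independent of the instance, so we apply Lemma 9 with $b=b'=M=0$. By (3), $s^3=\Omega(\alpha\Lambda)$.

### 4.4 Case 3: The Size of the Prediction

Take $w=1/2$ and $h=C_0(1+b+100s+100M)$.

If $h\le n/4$, use the multiscale instance with $\hat p=p^{q_H}$ and $a=\sigma(p^{q_H})$. Under $P_0$ this prediction is exact. Lemma 9 and (3) give $s^2h=\Omega(\Lambda)$. If $h>n/4$, the same conclusion follows from (4). Hence
$$
s^2(s+b+M)=\Omega(\Lambda),
$$
and so $s=\Omega\big(\min\{\Lambda^{1/3},\sqrt{\Lambda/(b+M)}\}\big)$. The three cases prove Theorem 7. ∎

## 5 Lower Bounds for Multivariate Testing with Bounded Predictions

**Theorem 10.** *For every $d\ge2$ and $\epsilon\le1/300$, Definition 1 requires $\Omega(\mathsf S)$ samples.*

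*Proof.* As in [AAS26], identify $[n_2]\times\dots\times[n_d]$ with $[m]$. A bivariate product with uniform column marginal is a product over all $d$ coordinates. Every $d$-fold product is a bivariate product, so a distribution far from bivariate products is far from $d$-fold products. A $d$-variate tester therefore meets the weakened requirements of Theorem 7. ∎

Theorems 6 and 10 together prove Theorem 2.

## 6 Certifying a Single Verdict, and Closeness Testing

*Proof of Theorem 3.* The claim about independence follows from Theorems 5 and 7. We turn to dependence.

**Upper bound.** The prediction-free tester uses $O(s^*)$ samples. This suffices when $b<8\lceil\log_2N\rceil$, because $s^*\le2N^{2/3}/\epsilon^2$.

For larger $b$, let $k=\min\{N,\lfloor b/2\rfloor\}$. Cut the cells into $k$ blocks of size at most $2N/k$. If $p$ is $\epsilon$-far, then $\Delta=p-p_1\times p_2$ has $\|\Delta\|_1\ge2\epsilon$.

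Let $(\zeta_x)$ be 4-wise independent signs on the cells, generated from a seed of $4\lceil\log_2N\rceil$ bits. For a block $B$, put $\xi_B=\sum_{x\in B}\zeta_x\Delta_x$. By Hölder's inequality,
$$
\mathbb E|\xi_B|\ge\frac{(\mathbb E\xi_B^2)^{3/2}}{(\mathbb E\xi_B^4)^{1/2}}\ge\frac{\|\Delta_B\|_2}{\sqrt3}\ge\|\Delta_B\|_1\sqrt{\frac k{6N}} .
$$
So some seed has $\sum_B|\xi_B|\ge\mu$, where $\mu=2\epsilon\sqrt{k/(6N)}$. The summary consists of this seed and the $k$ signs of the $\xi_B$. It describes a function $f$ with values $\pm1$ and $\langle f,\Delta\rangle\ge\mu$.

The tester estimates $\langle f,\Delta\rangle$ to within $\mu/3$, using $O(1/\mu^2)$ samples. It rejects if the estimate exceeds $\mu/2$, and otherwise outputs INACCURATE INFORMATION. For a product distribution $\Delta=0$, so the tester is valid for every string.

**Lower bound.** The two-point argument of Section 4.1, now with the summary of the far distribution, gives $s=\Omega(1/\epsilon^2)$. So we may assume that $N$ is large. Suppose $s\le c\min\{s^*,N/(\epsilon^2b)\}$ for a small constant $c$. Then $s^2\min\{s,n\}\le4c^2\Lambda$.

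Take $w=1/2$ and $h=C_0(1+100s)$. If $h\le n/4$, use the multiscale marginal $q=q_H$. Otherwise use the flat one, and let $H$ be a constant. Draw a sign pattern $z^\circ$, and set $a'=\sigma(p^{q,[n],z^\circ})$. Consider the laws of $a'$ together with ${\rm Poi}(100s)$ samples from
$$
P_2:\ p^{q,[n],z^\circ},\qquad P_1:\ p^{q,[n],z}\ \text{ for a fresh } z,\qquad P_0:\ p^{q}.
$$
The tester rejects with probability at least $0.8$ under $P_2$, and at most $0.05$ under $P_0$.

Apply (2) in the flat case. In the multiscale case, apply Lemma 9 with $a$ empty and with $a'$ as its second string, of length $b$. In both cases,
$$
{\rm KL}(P_1\|P_0)=O\big(s^2\min\{s,n\}/\Lambda+\epsilon^4sb/N\big)=O(c).
$$

Next, ${\rm KL}(P_2\|P_1)\le I(a';\mathcal S\mid H)$, where the information is computed under $P_2$. We bound it by the standard tensorization of strong data processing; see [AGKN13].

Fix $H$. Let $e$ range over the column pairs of all rows. Let $z_e$ be the coin of $z^\circ$ at $e$, and let $X_e$ be the two cell counts at $e$. The pairs $(z_e,X_e)$ are independent, and any leftover counts are independent of them and of $a'$. Let $Q_\pm$ be the law of $X_e$ given $z_e=\pm1$, and let $\bar Q$ be their average. The formula for the Hellinger distance between Poisson laws gives
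$$
\chi^2(Q_+\|\bar Q)\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2=O(\eta^2s/N).
$$

Suppose $z_e$ is given mean $\theta$. Its divergence from a fair coin is at least $\theta^2/2$. The resulting law of $X_e$ has divergence at most $\theta^2\chi^2(Q_+\|\bar Q)$ from $\bar Q$. So the channel $z_e\to X_e$ contracts mutual information by a factor $\rho=O(\eta^2s/N)$. Therefore
$$
I(a';\mathcal S)=\sum_eI(a',X_{<e};X_e)\le\rho\sum_eI(a',X_{<e};z_e)\le\rho\sum_eI(a',z_{<e};z_e)=\rho\, I(a';z^\circ)\le\rho b=O(c).
$$
By Pinsker's inequality and the triangle inequality, $d_{\rm TV}(P_2,P_0)=O(\sqrt c)$. This is a contradiction for small $c$. ∎

In closeness testing we sample from two distributions on $[n]$, and decide whether they are equal or more than $\epsilon$ apart. Definition 1 carries over, with $\hat p$ predicting the first distribution.

**Corollary 11.** *For $\epsilon\le1/300$, augmented closeness testing with $b$ bits and $M$ synthetic samples has sample complexity*
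$$
\Theta\left(\frac{\sqrt n}{\epsilon^2}+\frac{\alpha^{1/3}n^{2/3}}{\epsilon^{4/3}}+\min\left\{\frac{n^{2/3}}{\epsilon^{4/3}},\ \frac n{\epsilon^2\sqrt{b+M}}\right\}\right).
$$

*Proof.* For the upper bound, flatten both distributions by (1), check the norm of the first, and apply Fact A.2. The analysis is that of Theorem 5.

For the lower bound, use the instances of Section 4 with $m=2$. Each column has mass at least $1/4$. So with probability $0.99$, $O(s)$ samples contain $s$ samples from each of the two conditional row distributions. For $p^q$, both conditionals equal $q$. For an $\epsilon$-far table, they are more than $\epsilon$ apart, since otherwise replacing one by the other would give a product within $\epsilon$. Hence a closeness tester also yields (3), and the three cases apply as before. ∎

## Appendix A. Background Results

**Fact A.1** ([GR11, AIRS24]). For a distribution $q$ on $D$ elements, $O(\sqrt D)$ samples give an estimate that lies in $[\frac12\|q\|_2^2,\frac32\|q\|_2^2]$ with probability $0.99$.

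**Fact A.2** ([CDVV14, DK16]). Let $q,q'$ be distributions on $D$ elements. Given a bound $\rho\ge\min\{\|q\|_2^2,\|q'\|_2^2\}$, one can distinguish $q=q'$ from $d_{\rm TV}(q,q')>\epsilon$ with probability $0.99$, using $O(D\sqrt\rho/\epsilon^2)$ samples.

**Fact A.3** ([AAS26]). The following hold with constants independent of the number of coordinates.

(a) The three conditions of Definition 1 can be met with $O(s^*)$ samples and no use of the prediction. This is their multivariate upper bound at $\alpha=1$.

(b) On a product domain with $D$ cells, $O(D/\epsilon^2)$ samples distinguish product distributions from $\epsilon$-far ones with probability $0.99$.

**Fact A.4** ([BFF+01]). A bivariate distribution within $\epsilon$ of some product distribution is within $3\epsilon$ of the product of its marginals.

**Fact A.5** (Shearer's inequality for divergence; see [GLSS15]). Let $P$ be the uniform distribution on $\{0,1\}^D$, and let $Q$ be any distribution on $\{0,1\}^D$. Let $T\subseteq[D]$ be a random set that contains each index with probability at most $r$. Then $\mathbb E_T\,{\rm KL}(Q_T\|P_T)\le r\,{\rm KL}(Q\|P)$, where the subscript denotes the marginal on $T$.

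We measure information in nats. We also use the standard inequalities
$$
2d_{\rm TV}(Q,P)^2\le{\rm KL}(Q\|P),\qquad \sum\big(\sqrt Q-\sqrt P\big)^2\le{\rm KL}(Q\|P)\le\chi^2(Q\|P).
$$

## Appendix B. Omitted Proofs from Section 4

This appendix proves Lemma 9.

Put $\lambda=\gamma s/n$. The hypotheses give $s\le n$, so $\lambda\le1$. We generate $\mathcal S$ source by source. The background produces $L_i\sim{\rm Poi}(\lambda)$ samples in row $i$. A token of level $j$ produces ${\rm Poi}(s\ell_j/n)$ samples in its row. These counts are independent of each other and of $H$.

Under $P_1$, a background sample in a row $i\in R$ has column $y$ with probability $(1+\eta z_{iy})/m$. All other samples have uniform columns. We generate $\hat{\mathcal S}$ in the same way, with no perturbation.

A token produces some real or synthetic sample with probability at most $(s+M)w/(2h)\le1/2$. By adding further tokens independently, we obtain a set $W$ with two properties. It contains every token that produced a sample. It is also a uniformly random set of tokens, independent of $(H,L,a')$.

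### B.1 Choosing the Perturbed Rows

For each level $j$, put
$$
r_j=2^{-j-2},\qquad \kappa_j=r_jh_j=2^jh/4,\qquad \theta_j=\frac{\kappa_j}{32n}.
$$
Note that $\sum_j1/\kappa_j\le8/h$.

Using fresh randomness, draw $t$ uniformly from $[r_j,2r_j]$. Let $T_j$ contain each token of level $j$ independently with probability $2t$. The *hidden set* is $U_j=T_j\setminus W$. Given $t$, it contains each token of level $j$ independently with probability $t$.

Write $H_{-U}$ for the positions of all tokens outside $U$, and define
$$
\nu_{ji}=\sum_{g\in U_j}\Pr\big[H_g=i\mid a,U_j,H_{-U_j}\big].
$$
This is a function of $(H,U_j)$. Call row $i$ *plausible at level $j$* if $\nu_{ji}\ge4\theta_j$. We set
$$
R(H)=\big\{i:\ \Pr[\,i\text{ is plausible at level }j\mid H\,]\ge\tfrac12\ \text{ for all }j\le J\big\}.
$$

*Proof of Lemma 9(i).* The positions $H_g$ are independent. So for every fixed set $U$,
$$
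\sum_{g\in U}I(H_g;a,H_{-U})\le I(H_U;a\mid H_{-U})\le b .
$$
The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is subadditive, and squared Hellinger distance is at most divergence. Hence
$$
\mathbb E\sum_i\Big(\sqrt{\nu_{ji}}-\sqrt{|U_j|/n}\Big)^2\le b .
$$

By Chebyshev's inequality, $|U_j|/n\ge16\theta_j$ except with probability $4/\kappa_j$. On that event, each implausible row adds at least $4\theta_j$ to the sum. The expected number of rows that are implausible at level $j$ is therefore at most
$$
\frac{4n}{\kappa_j}+\frac b{4\theta_j}\le\frac{8n(1+b)}{\kappa_j}.
$$
Markov's inequality and a sum over levels give $\mathbb E[n-|R|]\le128n(1+b)/h$. So $\Pr[|R|\le n/2]\le256/C_0<0.05$.

If $b=0$, then $\nu_{ji}=|U_j|/n$. Every row is then plausible with probability at least $1-4/\kappa_j\ge1/2$, whatever $H$ is. ∎

### B.2 Perturbed Rows Stay Plausible

Define
$$
u_i=L_i\,\mathbf 1[i\in R,\ L_i\ge2],\qquad K=(L,u,a'),\qquad Y=(a,K,W,H_W).
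$$
The collection $(W,T_0,\dots,T_J)$ is independent of $(H,K)$. Let
$$
G_i=\sum_{j}\ell_j^2\cdot\#\{g\notin W\text{ of level }j:\ H_g=i\},\qquad \psi(x,y)=\frac{x^2}{x+y},
$$
with $\psi(0,0)=0$. On the nonnegative quadrant, $\psi$ is convex, homogeneous of degree one, and nonincreasing in $y$. Put
$$
\Psi_i=\mathbb E\,\psi\big(\Pr[i\in R\mid Y],\ \mathbb E[G_i\mid Y]\big).
$$

**Lemma 12.** $\displaystyle\frac1n\sum_i\Psi_i=O\Big(\frac h{nw^2}+\frac{b'}h\Big)$.

*Proof.* **Step 1: few sets $W$ destroy plausibility.** Let $x_{ji}=\Pr[\,i\text{ is plausible at level }j\mid H,W\,]$. We claim that for every $H$ and every $i\in R(H)$,
$$
\Pr\big[x_{ji}<\tfrac14\mid H\big]\le e^{-2^j/8}. \tag{5}
$$

Fix $H$. Let $P$ be the uniform law of $W$. Let $Q$ be $P$ conditioned on $x_{ji}<1/4$; if this event is null, there is nothing to prove.

Plausibility is determined by $(T_j,W\cap T_j)$. It has probability at least $1/2$ when $W\sim P$, and less than $1/4$ when $W\sim Q$. The set $T_j$ contains each token with probability at most $2^{-j}$. By Pinsker's inequality and Fact A.5,
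$$
\frac18\le\mathbb E\,{\rm KL}(Q_{T_j}\|P_{T_j})\le2^{-j}\ln\frac1{P[x_{ji}<1/4]} .
$$
This proves (5).

**Step 2: $K$ exposes few rows.** The vector $L$ is independent of $H$. Given $L$, the vector $u$ is described by one bit for each row with $L_i\ge2$. Hence
$$
\mathcal I:=I(H;K\mid a)\le s^2/n+b' .
$$

The following averaging argument is the one behind the pinning lemma [Mon08, RT12]. For $g\in U$, let $\iota(g,U)=I(H_g;K\mid a,H_{-U})$. Give the tokens of level $j$ independent uniform times $t_g\in[0,1]$, and let $U(t)=\{g:t_g\le t\}$. Reveal these tokens in decreasing order of time. The chain rule gives $\sum_g\iota(g,U(t_g))\le\mathcal I$. Taking expectations,
$$
\int_0^1\frac1t\ \mathbb E\sum_{g\in U(t)}\iota(g,U(t))\,dt\le\mathcal I .
$$
Restricting the integral to $[r_j,2r_j]$ shows that $\mathbb E\sum_{g\in U_j}\iota(g,U_j)\le2\mathcal I$.

Now define
$$
\nu'_{ji}=\sum_{g\in U_j}\Pr\big[H_g=i\mid a,U_j,H_{-U_j},K\big].
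$$
As in Section B.1, $\mathbb E\sum_i\big(\sqrt{\nu'_{ji}}-\sqrt{\nu_{ji}}\big)^2\le2\mathcal I$.

Call row $i$ *exposed at level $j$* if it is plausible but $\nu'_{ji}<\theta_j$. An exposed row adds at least $\theta_j$ to this sum. Let $y_{ji}$ be the probability of exposure given $(H,W,K)$. Then $\sum_i\mathbb Ey_{ji}\le2\mathcal I/\theta_j$. By Markov's inequality,
$$
\frac1n\sum_i\sum_j\Pr\big[y_{ji}>\tfrac18\big]\le\sum_j\frac{512\,\mathcal I}{\kappa_j}=O(\mathcal I/h). \tag{6}
$$

**Step 3: combining the levels.** Define
$$
\Gamma_i=\sum_j\frac{\ell_j^2}{3r_j}\ \mathbb E[\nu'_{ji}\mid H,W,K].
$$
We claim that $\mathbb E[\Gamma_i\mid Y]=\mathbb E[G_i\mid Y]$.

By independence, $\nu'_{ji}$ is the conditional expectation of $\#\{g\in U_j:H_g=i\}$ given $(a,U_j,H_{-U_j},K,W)$. These variables determine $Y$, because $U_j$ is disjoint from $W$. Also, given $(H,W,K)$, each token of level $j$ outside $W$ lies in $U_j$ with probability $\mathbb E[2t]=3r_j$. The claim follows from the tower rule.

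By Jensen's inequality,
$$
\Psi_i\le\mathbb E\,\psi\big(\mathbf 1[i\in R],\Gamma_i\big)=\mathbb E\,\frac{\mathbf 1[i\in R]}{1+\Gamma_i}.
$$

Conditioning additionally on $K$ does not change $x_{ji}$. So $\mathbb E[\nu'_{ji}\mid H,W,K]\ge\theta_j(x_{ji}-y_{ji})$. If $x_{ji}\ge1/4$ and $y_{ji}\le1/8$ for some $j$, then
$$
\Gamma_i\ge\frac{\ell_j^2\theta_j}{24r_j}=\frac{\ell^2h}{768\cdot16^j\,n}.
$$

Apply this to the first level with $x_{ji}\ge1/4$. Let $i\in R$. By (5), that level equals $j\ge1$ with probability at most $e^{-2^{j-1}/8}$. There is no such level with probability at most $e^{-2^J/8}$. Therefore
$$
\Psi_i\le\sum_j\Pr\big[y_{ji}>\tfrac18\big]+\frac{768\,n}{\ell^2h}\Big(1+\sum_{j\ge1}16^je^{-2^{j-1}/8}\Big)+e^{-2^J/8}.
$$

The series converges, and $n/(\ell^2h)=4h/(nw^2)$. Since $2^J\ge\ell^{1/3}/2$, the last term is $O(1/\ell)=O(h/(nw^2))$.

Average over $i$ and use (6). Since $h\ge ws$, we have $\mathcal I/h\le h/(nw^2)+b'/h$. The lemma follows. ∎

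### B.3 Bounding the Divergence

*Proof of Lemma 9(ii).* **Step 1: reduction to single rows.** Let $X_i$ be the number of samples of $\mathcal S$ in row $i$. Let $C_i\in[m]^{X_i}$ list their columns in random order. The list $\mathcal S$ can be generated from $(X,C)$ by random interleaving, so we work with $(X,C)$.

The tuple $(a,a',\hat{\mathcal S},X)$ has the same law under $P_0$ and $P_1$. Given this tuple, the $C_i$ are independent and uniform under $P_0$.

Under $P_1$, given this tuple and $u$, they are independent with laws $Q_{X_i,u_i}$. Here $Q_{x,v}$ is the law of a shuffled list of $x-v$ uniform columns and $v$ columns drawn from $(1+\eta z_y)/m$, where $z$ is one row of a random sign pattern. We have used that $Q_{x,1}=Q_{x,0}$ is uniform.

For an independent copy $z'$ of that row, let $\omega=\eta^2\langle z,z'\rangle/m$. Then $|\omega|\le1$, $\mathbb E\omega=0$ and $\mathbb E\omega^2\le2\eta^4/m$. By data processing,
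$$
\chi^2(Q_{x,v}\|Q_{x,0})\le\mathbb E(1+\omega)^v-1\le2^{v+1}\eta^4/m=:\chi_v^2 .
$$

Let $\mathcal F_i=(a,a',\hat{\mathcal S},X_{-i},u_{-i})$, and let $\pi_{iv}=\Pr[u_i=v\mid\mathcal F_i,X_i]$. Apply the chain rule to $C_1,\dots,C_n$. By convexity, the $i$th term can only grow if we also condition on $u_{-i}$. After this conditioning, the earlier lists are independent of $C_i$, and the law of $C_i$ is
$$
Q_{X_i,0}+\sum_{v\ge2}\pi_{iv}\,(Q_{X_i,v}-Q_{X_i,0}).
$$
We bound its divergence from uniform by $\chi^2$. The triangle inequality in $L^2$ and the Cauchy–Schwarz inequality then give
$$
{\rm KL}(P_1\|P_0)\le\sum_i\mathbb E\Big(\sum_{v\ge2}\pi_{iv}\chi_v\Big)^2\le\sum_i\sum_{v\ge2}2^v\chi_v^2\ \mathbb E\pi_{iv}^2 . \tag{7}
$$

**Step 2: a background collision could have come from a token.** Fix $i$ and $v\ge2$. Put $\phi_v=e^{-\lambda}\lambda^v/v!$. Let $E_i$ be the event that no token produces a real sample in row $i$. Then $\Pr[E_i^c]\le sw/n\le h/n$.

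For a value $f$ of $\mathcal F_i$, let $\mathbf 1_f$ be the indicator of $\{\mathcal F_i=f\}\cap E_i$. The event $\{\mathcal F_i=f,\ X_i=v\}$ contains two disjoint subevents.

In the first, $u_i=v$. This means that $L_i=v$, that $i\in R$, and that $E_i$ holds. Since $L_i$ is independent of $(\mathcal F_i,E_i,H)$, its probability is
$$
A_f=\phi_v\,\mathbb E\big[\mathbf 1_f\,\mathbf 1[i\in R]\big].
$$

In the second, $L_i=0$ and all $v$ samples come from one token. Given $H$, the real counts of the tokens in row $i$ are independent of $\mathcal F_i$. Changing the count of a token of level $j$ from $0$ to $v$ multiplies the probability by $(s\ell_j/n)^v/v!$. Since $\ell_j\ge1$ and $s/n\ge\lambda$, this factor is at least $\ell_j^2\lambda^v/v!$. Summing over tokens, the second subevent has probability
$$
B_f\ge\phi_v\,\mathbb E[\mathbf 1_f\,G_i].
$$

On $\{\mathcal F_i=f,\ X_i=v\}$ we thus have $\pi_{iv}\le A_f/(A_f+B_f)$. It follows that
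$$
\mathbb E\pi_{iv}^2=\mathbb E\big[\pi_{iv}\mathbf 1[u_i=v]\big]\le\phi_v\Big(\frac hn+\sum_f\psi\big(\mathbb E[\mathbf 1_f\mathbf 1[i\in R]],\ \mathbb E[\mathbf 1_fG_i]\big)\Big). \tag{8}
$$

**Step 3: applying Lemma 12.** Every token that produced a sample lies in $W$. So $\mathbf 1_f$ is a function of $Y$, the token counts, and the remaining randomness of $\hat{\mathcal S}$. Given $W$, these counts and this randomness are independent of $(H,K)$. Hence $\mathbf 1_f$ is independent of $H$ given $Y$.

In (8) we may therefore replace $\mathbf 1[i\in R]$ and $G_i$ by their conditional expectations given $Y$. Since $\sum_f\mathbf 1_f\le1$, convexity and homogeneity of $\psi$ bound the sum over $f$ by $\Psi_i$.

Finally, $\lambda\le1$ gives $\sum_{v\ge2}2^v\chi_v^2\phi_v=O(\eta^4\lambda^2/m)$. By (7), (8) and Lemma 12,
$$
{\rm KL}(P_1\|P_0)=O\Big(\frac{\eta^4\lambda^2}m\Big)\sum_i\Big(\frac hn+\Psi_i\Big)=O\left(\frac{\eta^4s^2}N\Big(\frac h{nw^2}+\frac{b'}h\Big)\right).\qquad∎
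$$
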